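# Sharp conditions for multivariate SURE estimators in heteroscedastic hierarchical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely Stein's unbiased risk estimate (SURE) follows the loss of hierarchical shrinkage estimators, given $N$ independent $p$-dimensional observations with known, unequal covariance matrices. We first take a diagonal prior covariance and a centre in a fixed box. For any errors with finite variances, the expected uniform error of SURE is within a factor depending only on $p$ of its largest expected error at $4^p$ extreme points. For normal errors and the data-dependent range of centres used by Ghoreishi (2018), we give an explicit necessary and sufficient condition for uniform convergence.

We then allow a diagonal or unrestricted prior covariance, with $d$ hyperparameters in all. Suppose that the covariance matrices are bounded, the squared standardized errors per coordinate are uniformly integrable, and $d\log(ep)=o(N)$. Then the SURE estimator is asymptotically optimal, with no condition on the means, the correlations, the smallest eigenvalues or the centre. With $q>2$ bounded moments, $p\ge2$ and $N\ge d\log^q(ep)$, the worst-case relative error of SURE has exact order $(d/N)^{1/2-1/q}$. For $p\ge2$, no estimator is asymptotically optimal uniformly over such models unless $d=o(N)$.

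*Keywords:* Asymptotic optimality; Heteroscedasticity; Hierarchical models; Multivariate shrinkage; Stein's unbiased risk estimate.

*Mathematics Subject Classification:* 62C12, 62J07

## 1. Introduction

Since James and Stein (1961) and Efron and Morris (1973), shrinkage estimators have been derived from hierarchical models whose hyperparameters are fitted to the data. When the variances are unequal, the method of fitting matters. Xie et al. (2012) proposed minimizing the unbiased risk estimate of Stein (1981). They proved that it approximates the loss uniformly in the hyperparameters, so that its minimizer asymptotically matches the best member of the class. Kou and Yang (2017) and Brown et al. (2018) extended this approach to linear models and two-way layouts.

Ghoreishi (2018) proved uniform convergence for bivariate normal observations and a diagonal prior covariance. Besides moment conditions on the means and variances, his theorem requires that the correlations have one sign and satisfy

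$$|\rho_i|\le \frac{\min(a_{1i},a_{2i})}{\max(a_{1i},a_{2i})},\tag{1.1}$$

where $a_{1i},a_{2i}$ are the standard deviations of the $i$th observation.

The closest general result we know is Theorem 3.1 of Kwon (2025). It allows any fixed dimension, an unrestricted prior covariance and non-normal errors. It assumes uniformly bounded fourth moments of the observations, and hence bounded means. It also assumes that the eigenvalues of the covariance matrices stay away from zero, and that the centre is the grand mean or lies in a box defined by sample quantiles. It gives no rate.

Finite-sample bounds are known in related settings. Ghosh et al. (2025) treat scalar observations with side information. Solnon et al. (2012) treat multi-task regression over finite or jointly diagonalizable sets of tuning matrices. Barnhard (2026) treats normal errors under smoothness conditions on the family of estimators.

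Our contributions are the following.

1) For a diagonal prior covariance, we determine the order of the uniform error for every configuration of means and covariances (Theorems 3.1 and 3.2). In Ghoreishi's model, this replaces all his assumptions by one necessary and sufficient condition (Corollary 5.1). Under Kwon's assumptions, we obtain the rate $N^{-1/2}$.

2) We show that a relative form of uniform convergence, which suffices for asymptotic optimality, holds under uniform integrability of second moments (Theorem 3.3). The means and the centre are arbitrary, the covariance matrices may be nearly singular, and the dimension may grow as long as $d\log(ep)=o(N)$.

3) For $p\ge2$, we show that the rate in Theorem 3.3 is sharp and that its condition on the dimension is necessary up to the factor $\log(ep)$ (Theorem 4.1).

Section 2 introduces the estimators and Section 3 gives the main results. Section 4 contains the lower bounds, and Section 5 applies the results to the bivariate model. The proofs are in the appendix.

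## 2. Preliminaries

We observe independent vectors

$$Y_i=\theta_i+\varepsilon_i\in\mathbb R^p,\qquad \mathbb E\varepsilon_i=0,\qquad \operatorname{Cov}(\varepsilon_i)=A_i,\qquad i=1,\dots,N.\tag{2.1}$$

The $A_i$ are known and positive definite, and the $\theta_i$ are fixed. We call $i$ a *unit* and put $n=Np$. Omitting the index $i$ means stacking the units. All these objects, including $p$, may depend on $N$. Normality is assumed only where stated.

The working model $Y_i\mid\theta_i\sim N_p(\theta_i,A_i)$, $\theta_i\sim N_p(\mu,\Lambda)$ gives the posterior means

$$\hat\theta_i^{\Lambda,\mu}=Y_i-B_i(Y_i-\mu),\qquad B_i=B_i(\Lambda)=A_i(A_i+\Lambda)^{-1}.\tag{2.2}$$

The matrix $\Lambda$ ranges over one of two classes $\mathcal L$. The *diagonal class* consists of the non-negative diagonal matrices, and the *full class* of all positive semidefinite matrices. The number of free entries of $(\Lambda,\mu)$ is $d=2p$ or $d=p(p+3)/2$, respectively.

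We use the loss per coordinate, $l_N=n^{-1}\sum_i\|\hat\theta_i-\theta_i\|^2$, with risk $R(\theta,\hat\theta)=\mathbb El_N$. For (2.2), an unbiased estimate of the risk is

$$SURE(\Lambda,\mu)=\frac1n\sum_{i=1}^N\big\{\|B_i(Y_i-\mu)\|^2+\operatorname{tr}A_i-2\operatorname{tr}(B_iA_i)\big\}.$$

The estimator $\hat\theta^{SURE}$ is (2.2) evaluated at any measurable point where $SURE$ is within $1/N$ of its infimum over $\mathcal L\times\mathbb R^p$.

Matrix norms are operator norms, and $e_j$ is the $j$th coordinate vector. The letters $c,C$ denote positive constants depending only on their subscripts. Put

$$z_i=A_i^{-1/2}\varepsilon_i,\qquad \eta_i=\frac{\|A_i\|\,\|z_i\|^2}{p}.$$

Then $\|\varepsilon_i\|^2\le p\eta_i$ and $\mathbb E\eta_i=\|A_i\|$.

**Remark 2.1.** We have $B_i=A_i^{1/2}W_iA_i^{-1/2}$, where $W_i=A_i^{1/2}(A_i+\Lambda)^{-1}A_i^{1/2}$ satisfies $0\preceq W_i\preceq I$. Although $\|B_i\|$ can be arbitrarily large, it follows that

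$$|\varepsilon_i'(2B_i-I)\varepsilon_i|=|z_i'A_i(2W_i-I)z_i|\le p\eta_i,\qquad \|(I-B_i)\varepsilon_i\|^2\le p\eta_i.\tag{2.3}$$

## 3. Asymptotic properties of the multivariate SURE estimators

Write $\Delta(\Lambda,\mu)=SURE(\Lambda,\mu)-l_N(\theta,\hat\theta^{\Lambda,\mu})$. Expanding the loss gives $\Delta=n^{-1}\sum_i\Delta_i$, where

$$\Delta_i=\underbrace{\varepsilon_i'(2B_i-I)\varepsilon_i-\operatorname{tr}\{(2B_i-I)A_i\}}_{Q_i(\Lambda)}+2\varepsilon_i'B_i(\theta_i-\mu).\tag{3.1}$$

The $\Delta_i$ are independent and centred. Each is affine in $B_i$ and, separately, in $\mu$.

The univariate argument applies a lemma of Li (1986), which needs the shrinkage weights to be ordered in the same way for every value of the hyperparameter. The entries of $B_i(\Lambda)$ need not have such an ordering, so we use a convexity property instead.

For $S\subset\{1,\dots,p\}$, let $A_{i,S}$ be the corresponding principal submatrix of $A_i$. Let $[A_{i,S}^{-1}]$ be its inverse padded with zeros to size $p\times p$. Put $B_i^S=A_i[A_{i,S}^{-1}]$, with $B_i^\emptyset=0$.

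**Lemma 3.1.** *For $\Lambda$ in the diagonal class, $B_i(\Lambda)$ is a convex combination of the matrices $B_i^S$. If $\lambda_j=0$ for $j\in S$ and $\lambda_j=t$ otherwise, then $B_i(\Lambda)\to B_i^S$ for every $i$ as $t\to\infty$.*

The determinantal identity behind this lemma is known; see Mutný et al. (2020) and, for weighted least squares, Ben-Tal and Teboulle (1990).

Given a box $\mathcal B\subset\mathbb R^p$, call $(S,\mu)$ a *corner* if $\mu$ is a vertex of $\mathcal B$. There are at most $4^p$ corners. Define $\Delta(S,\mu)$ by replacing each $B_i$ with $B_i^S$ in (3.1).

**Theorem 3.1.** *In model (2.1), for the diagonal class and every non-random compact box $\mathcal B$,*

$$\max_{\text{corners}}\mathbb E|\Delta(S,\mu)|\ \le\ \mathbb E\sup_{\Lambda\in\mathcal L,\ \mu\in\mathcal B}|\Delta(\Lambda,\mu)|\ \le\ C_p\max_{\text{corners}}\mathbb E|\Delta(S,\mu)|.$$

Thus, for fixed $p$, uniform convergence in $L^1$ is equivalent to convergence in $L^1$ at finitely many points. No assumption beyond (2.1) is involved.

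The next theorem gives an explicit bound and lets the box depend on the data. Let $M_1,\dots,M_p$ be non-negative random variables with $m_j^2=\mathbb EM_j^2<\infty$. Define

$$\gamma_{ji}=\sup_{\Lambda\in\mathcal L}\|A_i^{1/2}B_i(\Lambda)e_j\|,\qquad V_N=\sum_{i=1}^N\Big\{\|A_i\|^2+\sum_{j=1}^p\gamma_{ji}^2(\theta_{ji}^2+m_j^2)\Big\}.$$

For the diagonal class, Lemma 3.1 gives $\gamma_{ji}=\max_S\|A_i^{1/2}B_i^Se_j\|$. Let $D_N$ be the supremum of $|\Delta(\Lambda,\mu)|$ over $\Lambda\in\mathcal L$ and $|\mu_j|\le M_j$, $j=1,\dots,p$.

**Theorem 3.2.**

*(i) For either class, if $\mathbb E\|z_i\|^4\le k_4$ for all $i$, then $\mathbb ED_N\le C_{p,k_4}\sqrt{V_N}/N$.*

*(ii) For the diagonal class, normal errors and $M_j=\max_i|Y_{ji}|$,*

$$\mathbb P\big\{D_N\ge c_p\sqrt{V_N}/N\big\}\ge c.$$

*In case (ii), with $p$ fixed, $\mathbb ED_N$ therefore has exact order $\sqrt{V_N}/N$. Convergence of $D_N$ to zero in $L^1$ and convergence in probability are each equivalent to $V_N=o(N^2)$.*

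**Remark 3.1.** By Remark 2.1, $\gamma_{ji}^2\le\|A_i\|^2(A_i^{-1})_{jj}$. Under the assumptions of Kwon (2025, Theorem 3.1), the quantities $\mathbb E\|z_i\|^4$, $\|A_i\|$, $\gamma_{ji}$, $\theta_{ji}$ and $m_j$ are all bounded. Part (i) then gives his conclusion with rate $N^{-1/2}$.

Shrinkage toward the grand mean is covered by $M_j=|\bar Y_j|$. The unbiased risk estimate for that estimator adds $2(nN)^{-1}\sum_i\operatorname{tr}(B_iA_i)$ to $SURE(\Lambda,\bar Y)$. This term lies between $0$ and $2\sqrt{V_N}/N^{3/2}$, so it does not affect the bound.

Theorem 3.2 shows that uniform convergence can fail when the means are large or the $A_i$ are nearly singular. For choosing the hyperparameters, however, SURE need not be accurate where the loss is very large. We now measure its error relative to the loss, under one of the following conditions. Put $U_N(t)=N^{-1}\sum_i\mathbb E[\eta_i1\{\eta_i>t\}]$.

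**D1)** $\lim_{t\to\infty}\limsup_{N\to\infty}U_N(t)=0$.

**D2)** $\mathbb E\eta_i^{q/2}\le1$ for all $i$.

Condition D1 holds if the $\|A_i\|$ are bounded and the variables $\|z_i\|^2/p$ are uniformly integrable. For normal errors, it holds if $N^{-1}\sum_i\|A_i\|^2$ is bounded. The constant 1 in D2 only fixes the scale of measurement, and D2 with a fixed $q>2$ implies D1.

**Theorem 3.3.** *In model (2.1), for either class and every $\theta$, there are non-negative random variables $\zeta_1,\zeta_2$ such that*

$$|\Delta(\Lambda,\mu)|\le\zeta_1+\zeta_2\sqrt{l_N(\theta,\hat\theta^{\Lambda,\mu})}\qquad\text{for all }\Lambda\in\mathcal L,\ \mu\in\mathbb R^p.\tag{3.2}$$

*The quantity $\omega_N=\sup_\theta\{\mathbb E\zeta_1+(\mathbb E\zeta_2^2)^{1/2}\}$ has the following properties.*

*(i) If D1 holds and $d\log(ep)=o(N)$, then $\omega_N\to0$.*

*(ii) If D2 holds with $q>2$ and $N\ge d\log^q(ep)$, then $\omega_N\le C_q(d/N)^{1/2-1/q}$.*

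**Corollary 3.1.** *Under the assumptions of either part of Theorem 3.3,*

$$\sup_{\theta\in\mathbb R^n}\Big\{R(\theta,\hat\theta^{SURE})-\mathbb E\inf_{\Lambda\in\mathcal L,\ \mu\in\mathbb R^p}l_N(\theta,\hat\theta^{\Lambda,\mu})\Big\}=O(\omega_N+N^{-1}).$$

The infimum lies inside the expectation. Hence the comparison includes every data-driven choice of $(\Lambda,\mu)$, such as the empirical Bayes maximum likelihood and moment estimators.

## 4. Sharpness of the conditions

**Theorem 4.1.** *Let $p\ge2$, $N\ge1$ and $q\ge2$, and take either class. There are positive definite matrices $A_i$ and error distributions satisfying (2.1) and D2 for which the following hold, with an absolute constant $c$.*

*(i) For some $\theta$,*

$$\mathbb E\sup\big\{|\Delta(\Lambda,\mu)|:\ l_N(\theta,\hat\theta^{\Lambda,\mu})\le1\big\}\ge c\min(1,d/N)^{1/2-1/q}.$$

*(ii) Every estimator $\tilde\theta$, even one that uses the error distributions, satisfies*

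$$\sup_\theta\Big\{R(\theta,\tilde\theta)-\inf_{\Lambda,\mu}R(\theta,\hat\theta^{\Lambda,\mu})\Big\}\ge c\min(1,d/N)^{1-2/q}.$$

Combine part (i) with Theorem 3.3(ii). For $p\ge2$, $q>2$ and $N\ge d\log^q(ep)$, we obtain

$$\sup_{\text{models satisfying D2}}\ \mathbb E\sup_{\Lambda,\mu}\frac{|SURE-l_N|}{1+\sqrt{l_N}}\ \asymp\ \Big(\frac dN\Big)^{1/2-1/q},$$

with constants depending only on $q$.

Part (ii) with $q=2$ shows that uniform integrability in D1 cannot be replaced by boundedness of $\mathbb E\eta_i$, even for $p=2$.

For fixed $q>2$, part (ii) also limits the dimension. In the full class, $p^2\log p=o(N)$ suffices for asymptotic optimality under D2, while no method achieves it uniformly unless $p^2=o(N)$. In the diagonal class, the two conditions are $p\log p=o(N)$ and $p=o(N)$.

**Remark 4.1.** We have not closed this gap of a factor $\log p$. The matching rates concern the error of SURE, and we do not claim that the bound on the excess risk in Corollary 3.1 is sharp. The two-sided bounds of Theorems 3.1 and 3.2 are proved only for the diagonal class.

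## 5. Application to the bivariate normal model

Let $p=2$, and let $Y_i$ be normal with standard deviations $a_{1i},a_{2i}$ and correlation $\rho_i$. Take the diagonal class and $M_j=\max_i|Y_{ji}|$. This is the setting of Theorem 3.1 of Ghoreishi (2018).

The maximum defining $\gamma_{1i}$ is attained at $S=\{1\}$, and

$$\gamma_{1i}^2=\frac{(A_i^3)_{11}}{a_{1i}^4}=a_{1i}^2+2\rho_i^2a_{2i}^2+\rho_i^2\frac{a_{2i}^4}{a_{1i}^2}.$$

The middle term is at most the sum of the other two, and the formula for $\gamma_{2i}$ is symmetric. Since $|\theta_{ji}|\le m_j$, Theorem 3.2 gives the following result.

**Corollary 5.1.** *In this model, $\mathbb ED_N$ lies between two absolute multiples of $\sqrt{V_N^*}/N$, where*

$$V_N^*=\sum_{i}(a_{1i}^4+a_{2i}^4)+m_1^2\sum_i\Big(a_{1i}^2+\rho_i^2\frac{a_{2i}^4}{a_{1i}^2}\Big)+m_2^2\sum_i\Big(a_{2i}^2+\rho_i^2\frac{a_{1i}^4}{a_{2i}^2}\Big).$$

*Moreover, $D_N\to0$ in $L^1$, or in probability, if and only if $V_N^*=o(N^2)$.*

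Ghoreishi's conditions include $\sum_ia_{ji}^4=O(N)$ and $\sum_i|\theta_{ji}|^{2+\delta}=O(N)$ for some $\delta>0$. They imply

$$m_j^2\le2\max_i\theta_{ji}^2+2\Big(3\sum_ia_{ji}^4\Big)^{1/2}=o(N).$$

Under (1.1), both sums multiplying the $m_j^2$ are $O(N)$, so his theorem follows. The signs of the correlations play no role. If the ratios $a_{1i}/a_{2i}$ and their reciprocals are bounded, then (1.1) can be dropped as well.

It cannot be dropped in general. Take $a_{1i}=1$, $a_{2i}^2=i^{-\beta}$ with $\beta>0$, $\rho_i=1/2$ and $\theta_i=(0,1)'$. Then $m_1^2=O(\log N)$ and $m_2^2\asymp1$, so

$$\mathbb ED_N\asymp N^{(\beta-1)/2}.$$

Uniform convergence holds exactly when $\beta<1$. Neither (1.1) nor Kwon's eigenvalue condition holds for any $\beta>0$. Nevertheless, Corollary 3.1 shows that the SURE estimator is asymptotically optimal for every $\beta$.

## Appendix

We use the following published results. Here $\|X\|_{\psi_2}=\inf\{K>0:\mathbb Ee^{X^2/K^2}\le2\}$.

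**T1)** (Warren, 1968.) Any $k\ge d$ real polynomials of degree at most $m$, $m\ge1$, in $d$ variables attain at most $(4emk/d)^d$ sign vectors in $\{-1,1\}^k$.

**T2)** (van der Vaart and Wellner, 1996, Theorem 2.6.7.) Suppose that the subgraphs of a class of functions with envelope $F$ have VC dimension at most $V\ge1$. For every probability measure and $0<\delta<1$, the $L^2$ covering number of the class at radius $\delta\|F\|_{L^2}$ is at most $(C/\delta)^{CV}$.

**T3)** (Dudley's bound; Vershynin, 2018, Theorem 8.1.6.) Let $X$ be a centred random vector with $\|u'X\|_{\psi_2}\le K\|u\|$ for all $u$. If a subset $\mathcal T$ of the unit ball has covering numbers $\mathcal N(\delta)$, then

$$\Big\|\sup_{u\in\mathcal T}|u'X|\Big\|_{L^2}\le CK\Big\{1+\int_0^2\sqrt{\log\mathcal N(\delta)}\,d\delta\Big\}.$$

**T4)** (Marcinkiewicz–Zygmund; Chow and Teicher, 1997, Section 10.3.) For independent centred variables, $\mathbb E(\sum_iX_i^2)^{1/2}\le C\,\mathbb E|\sum_iX_i|$.

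The use of T1 to bound VC dimensions goes back to Goldberg and Jerrum (1995). Balcan et al. (2022) apply such bounds to the tuning of regularized regression. Below, $x\in\mathbb R^d$ lists the free entries of $(\Lambda,\mu)$. Suprema of continuous functions of $x$ can be taken over countable sets and are therefore measurable.

**Lemma A.1.** *Let $f_1,\dots,f_N$ be independent random functions on a subset of $\mathbb R^d$. Suppose that each is a ratio of polynomials of degree at most $p$, with positive denominator, and that $F_i=\sup_x|f_i(x)|$ is integrable. For $u\in\{1,2\}$,*

$$\Big\|\sup_x\Big|\sum_i\{f_i(x)-\mathbb Ef_i(x)\}\Big|\Big\|_{L^u}\le C\sqrt{d\log(ep)}\ \Big\|\Big(\sum_iF_i^2\Big)^{1/2}\Big\|_{L^u}.$$

*Proof.* By symmetrization, at the cost of a factor 2, we may replace the centred sum by $\sum_is_if_i(x)$ with independent random signs $s_i$. Condition on the $f_i$, and consider the class of functions $i\mapsto f_i(x)$ indexed by $x$.

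Suppose that its subgraphs shatter $k\ge d$ points $(i_h,t_h)$. After raising the $t_h$ slightly, the functions $f_{i_h}(x)-t_h$ attain all $2^k$ strict sign vectors. Clearing denominators and applying T1 gives $2^k\le(4epk/d)^d$. Hence $k\le Cd\log(ep)$. Now apply T2 and T3, and average over the $f_i$. $\square$

By Cramer's rule, all functions to which we apply this lemma have the required form, with denominator $\det(A_i+\Lambda)$.

**Lemma A.2.** *Fix $\theta$, and let $b(x)\in\mathbb R^n$ have blocks $B_i(\Lambda)(\theta_i-\mu)$. For $X$ as in T3,*

$$\mathbb E\sup_{x:\,b(x)\ne0}\frac{\{X'b(x)\}^2}{\|b(x)\|^2}\le CK^2d\log(en).$$

*Proof.* Multiplying $b(x)$ by the positive number $\prod_i\det(A_i+\Lambda)$ gives a vector of polynomials of degree at most $n$.

We use random separation, in the manner of Dudley (1978). Take $m\ge2$ unit vectors of the form $b/\|b\|$ with mutual distances at least $\delta\le2$. A uniformly random hyperplane through the origin separates a given pair with probability at least $\delta/\pi$. By a union bound, some $k=\max(d,\lceil2\pi\delta^{-1}\log m\rceil)$ hyperplanes separate all pairs and contain none of the points. Thus T1 gives $m\le(4enk/d)^d$.

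With $u=d^{-1}\log m$, we have

$$k/d\le1+2\pi u/\delta\le4\pi e^{u/2}/\delta.$$

It follows that $e^{u/2}\le16\pi en/\delta$, so $\log m\le2d\log(140n/\delta)$. This also bounds the logarithm of the covering numbers, and T3 completes the proof. $\square$

### Proof of Lemma 3.1

For any square matrix $A$ and diagonal $\Lambda$,

$$\det(A+\Lambda)=\sum_S\det(A_S)\prod_{j\notin S}\lambda_j.$$

Differentiate with respect to the entries of $A$, set $A=A_i$, and divide by the determinant. This gives

$$(A_i+\Lambda)^{-1}=\sum_Sw_{iS}[A_{i,S}^{-1}],\qquad w_{iS}=\frac{\det(A_{i,S})\prod_{j\notin S}\lambda_j}{\det(A_i+\Lambda)}.$$

The weights are non-negative and sum to one. Along the path in the statement, only supersets of $S$ have positive weight, and $S$ alone carries the highest power of $t$. Hence $w_{iS}\to1$. $\square$

### Proof of Theorem 3.1

Each $\Delta(S,\mu)$ is a pointwise limit of values $\Delta(\Lambda,\mu)$, which proves the first inequality.

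By Lemma 3.1 and (3.1), $\Delta_i(\Lambda,\mu)$ is a convex combination of the values of $\Delta_i$ at the corners. Its envelope $F_i$ therefore satisfies

$$\Big(\sum_iF_i^2\Big)^{1/2}\le\sum_{\text{corners}}\Big(\sum_i\Delta_i(S,\mu)^2\Big)^{1/2}.$$

Apply Lemma A.1 with $f_i=\Delta_i$ and $u=1$, and then apply T4 at each corner. $\square$

### Proof of Theorem 3.2

(i) Put $L_j(\Lambda)=\sum_i\varepsilon_i'B_ie_j$. By (3.1),

$$n\Delta=\sum_iQ_i(\Lambda)+2\sum_j\sum_i\theta_{ji}\,\varepsilon_i'B_ie_j-2\sum_j\mu_jL_j(\Lambda).$$

We have the envelope (2.3) and the bound $|\varepsilon_i'B_ie_j|\le\gamma_{ji}\|z_i\|$. Lemma A.1 with $u=2$ now bounds the $L^2$ norms of the suprema of

$$\Big|\sum_iQ_i\Big|,\qquad \Big|\sum_i\theta_{ji}\varepsilon_i'B_ie_j\Big|,\qquad |L_j|$$

by $C_{p,k_4}$ times

$$\Big(\sum_i\|A_i\|^2\Big)^{1/2},\qquad\Big(\sum_i\gamma_{ji}^2\theta_{ji}^2\Big)^{1/2},\qquad\Big(\sum_i\gamma_{ji}^2\Big)^{1/2},$$

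respectively. Finally, $\mathbb E[M_j\sup|L_j|]\le m_j\|\sup|L_j|\|_{L^2}$ by the Cauchy–Schwarz inequality. Adding the terms proves (i).

(ii) Since $m_j^2\ge\theta_{ji}^2+(A_i)_{jj}$ for every $i$,

$$V_N\le\sum_i\|A_i\|^2+2\sum_jm_j^2\sum_i\gamma_{ji}^2.\tag{A.1}$$

It suffices to show, for each of the $p+1$ terms on the right, that $nD_N$ exceeds $c_p$ times its square root with probability at least $c$.

Taking $S=\emptyset$ gives $nD_N\ge|Z|$, where $Z=\sum_i(\|\varepsilon_i\|^2-\operatorname{tr}A_i)$. This is a weighted sum of independent centred $\chi_1^2$ variables. Hence $\mathbb EZ^2=2\sum_i\operatorname{tr}A_i^2$ and $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. The Paley–Zygmund inequality handles the first term.

Next fix $j$. Since $\gamma_{ji}=\max_S\|A_i^{1/2}B_i^Se_j\|$, there is a set $S$ with

$$v^2:=\sum_i\|A_i^{1/2}B_i^Se_j\|^2\ge2^{-p}\sum_i\gamma_{ji}^2.$$

Comparing $\mu=M_je_j$ with $\mu=-M_je_j$ gives $nD_N\ge2M_j|L|$, where $L=\sum_i\varepsilon_i'B_i^Se_j\sim N(0,v^2)$.

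The variable $M_j$ is an $m_j$-Lipschitz function of independent standard normal variables, so Gaussian concentration gives $\|M_j\|_{L^4}\le Cm_j$. By the Paley–Zygmund inequality, $\mathbb P(M_j\ge m_j/2)\ge c_0$ for an absolute constant $c_0>0$. Also $\mathbb P(|L|\le c_0v/2)\le c_0/2$. Therefore $nD_N\ge c_0m_jv/2$ with probability at least $c_0/2$. This handles the remaining terms of (A.1). $\square$

### Proof of Theorem 3.3

Put

$$Q=\frac1n\sup_\Lambda\Big|\sum_iQ_i(\Lambda)\Big|,\qquad \xi=\sup_{x:\,b(x)\ne0}\frac{|\varepsilon'b(x)|}{\|b(x)\|},\qquad\bar\eta=\frac1N\sum_i\eta_i.$$

The $i$th block of $\hat\theta^{\Lambda,\mu}-\theta$ is $(I-B_i)\varepsilon_i-b_i$. By (2.3), $\|b\|\le\sqrt{nl_N}+\sqrt{n\bar\eta}$. Hence (3.1) gives (3.2) with

$$\zeta_2=2\xi/\sqrt n,\qquad\zeta_1=Q+\zeta_2\sqrt{\bar\eta}.$$

In particular, $\mathbb E\zeta_1\le\mathbb EQ+(\mathbb E\zeta_2^2\,\mathbb E\bar\eta)^{1/2}$. It remains to bound $\mathbb EQ$ and $\mathbb E\zeta_2^2$.

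*The quadratic term.* Split $\varepsilon_i'(2B_i-I)\varepsilon_i$ according to whether $\eta_i\le t'$. Apply Lemma A.1 to the first part, using $\mathbb E[\eta_i^21\{\eta_i\le t'\}]\le t'\mathbb E\eta_i$. Bound the second part by its envelope (2.3). For every $t'>0$, this gives

$$\mathbb EQ\le C\Big\{\frac{t'\,d\log(ep)\,\mathbb E\bar\eta}{N}\Big\}^{1/2}+2U_N(t').\tag{A.2}$$

*The linear term.* Fix $t>0$, and put $\sigma^2=\min(2t,\max_i\|A_i\|)$. Let $\mathcal G_i=\{\eta_i\le t\}$ if $\|A_i\|\le2t$, and let $\mathcal G_i$ be empty otherwise. In the latter case,

$$\mathbb E[\eta_i1\{\eta_i>t\}]\ge\|A_i\|-t\ge\tfrac12\mathbb E\eta_i.$$

Let $X$ have blocks $\varepsilon_i1_{\mathcal G_i}-\mathbb E[\varepsilon_i1_{\mathcal G_i}]$. Since $\mathbb E\varepsilon_i=0$,

$$\mathbb E\|\varepsilon-X\|^2\le p\sum_i\mathbb E[\eta_i1_{\mathcal G_i^c}]\le2nU_N(t).$$

For a unit vector $u\in\mathbb R^p$, the variable $T=u'\varepsilon_i1_{\mathcal G_i}$ satisfies $T^2\le pt$ and $\mathbb ET^2\le\sigma^2$. Convexity of the exponential function gives

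$$\exp\Big\{\frac{T^2}{pt}\log\Big(1+\frac{pt}{\sigma^2}\Big)\Big\}\le1+\frac{T^2}{\sigma^2}.$$

Thus $\|T\|_{\psi_2}^2\le pt/\log(1+pt/\sigma^2)$. The logarithm here is the gain for rare events observed by Kearns and Saul (1998). It will cancel the logarithm in Lemma A.2.

Centring changes the $\psi_2$ norm by at most a constant factor. For independent centred variables, the squared $\psi_2$ norm of a sum is at most a constant times the sum of the squared norms (Vershynin, 2018, Section 2.6). So $X$ satisfies the hypothesis of T3 with $K^2=Cpt/\log(1+pt/\sigma^2)$. Apply Lemma A.2 to $X$ and the Cauchy–Schwarz inequality to $\varepsilon-X$ to obtain

$$\mathbb E\zeta_2^2\le C\Big\{\frac{t\,d\log(en)}{N\log(1+pt/\sigma^2)}+U_N(t)\Big\}.\tag{A.3}$$

Neither (A.2) nor (A.3) depends on $\theta$. Put $r=N/d$. Since $d\le2p^2$, we have $n\le2p^3r$.

(i) By D1, $\mathbb E\bar\eta=O(1)$. Fix $t'=t$. The first term of (A.2) tends to zero by assumption. Since $\sigma^2\le2t$, the first term of (A.3) is at most $Ct(1+\log r)/r$ for $r\ge1$, and this also tends to zero. Let $N\to\infty$ and then $t\to\infty$.

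(ii) By D2, $\sigma^2\le1$, $\mathbb E\bar\eta\le1$ and $U_N(t)\le t^{1-q/2}$. Take $t=r^{2/q}$. Then $\log(en)\le C_q\log(1+pt)$, so (A.3) gives $\mathbb E\zeta_2^2\le C_qr^{2/q-1}$. Take $t'=r^{1/q}$. Since $\log(ep)\le r^{1/q}$, (A.2) gives $\mathbb EQ\le Cr^{1/q-1/2}$. $\square$

### Proof of Corollary 3.1

Let $\hat l$ be the loss of $\hat\theta^{SURE}$, and let $l^*=\inf_{\Lambda,\mu}l_N$. Letting $\Lambda=tI$ with $t\to\infty$ shows that $l^*\le\|\varepsilon\|^2/n\le\bar\eta$. Applying (3.2) twice gives

$$\hat l\le l^*+2\zeta_1+N^{-1}+\zeta_2\big(\sqrt{\hat l}+\sqrt{l^*}\big).\tag{A.4}$$

The inequality $\zeta_2\sqrt{\hat l}\le(\zeta_2^2+\hat l)/2$ first shows that $\mathbb E\hat l=O(1)$, uniformly in $\theta$. Now take expectations in (A.4) and use the Cauchy–Schwarz inequality. $\square$

### A construction for the lower bounds

The next lemma shows that, for suitable nearly singular $A_i$, the class (2.2) approximates a large family of constant estimators.

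**Lemma A.3.** *Let $p\ge2$ and take either class. One can select $JK$ of the $n$ coordinates, called active, and arrange them in a $J\times K$ array with the following properties.*

*(a) Each unit has either no active coordinates or exactly $s$ of them, where $p/7\le s\le p/2$. The entries of a row belong to different units. Moreover,*

$$Ns/2\le JK\le Ns,\qquad\min(J,N)\ge\min(d,N)/49.$$

*(b) Regard $J\times K$ arrays as vectors. Let $\mathcal X$ and $\mathcal Y$ be finite sets of arrays, where each $y\in\mathcal Y$ has at most one non-zero entry per row. Let $0<v,\delta\le1$. Then there exist*

- *a vector $\theta^0\in\mathbb R^n$ that vanishes on the active coordinates,*
- *an $n\times JK$ matrix $\Gamma$, block diagonal with respect to the units, whose active rows form the identity and whose other rows form a matrix of norm at most $\delta$,*
- *a number $0<\kappa\le\min(v,\delta^2)$,*

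*such that the following holds with $A=v\Gamma\Gamma'+\kappa I$. For each $y\in\mathcal Y$ there is a pair $(\Lambda,\mu)\in\mathcal L\times\mathbb R^p$ with*

$$\|\hat\theta^{\Lambda,\mu}-\theta^0-\Gamma y\|\le\delta$$

*whenever $Y=\theta^0+\Gamma x+\sqrt\kappa\,w$, $x\in\mathcal X$ and $w\in\{-1,1\}^n$.*

*Proof.* For units with active coordinates, we obtain an arbitrarily accurate approximation at $\kappa=0$, with $A_i+\Lambda$ invertible. By continuity, it persists for small $\kappa>0$. Rescaling $\Lambda$ allows us to assume $v=1$ in these calculations.

*The diagonal class, and the full class with $p\le3$.* Take $J=s=\lfloor p/2\rfloor$, $K=N$ and $\theta^0=0$. Group the coordinates of $\mathbb R^p$ into $s$ pairs. The first coordinate of each pair is active and, as $i$ varies, gives one row of the array. If a coordinate is left over, give it zero rows in $\Gamma$ and set $\lambda_j=1$, $\mu_j=0$ there. Part (a) is immediate. The pairs do not interact, so we consider just one.

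Let $\Gamma_i=(1,h^i)'$. Suppose that the row of $y$ is $\beta e_k'$, where $\beta=0$ is allowed. Choose

$$\Lambda=\tau\operatorname{diag}(1,h^{2k}),\qquad\mu=(0,2\beta h^k)'.$$

For $A_i=\Gamma_i\Gamma_i'$ and $Y_i=\Gamma_ix_i$, the Sherman–Morrison formula gives

$$\hat\theta_i^{\Lambda,\mu}=\Gamma_i\,\frac{\tau x_i+2\beta h^{i-k}}{\tau+1+h^{2(i-k)}}.$$

As $\tau\to0$, the fraction tends to $2\beta/(h^{i-k}+h^{k-i})$. This equals $\beta$ for $i=k$ and has absolute value at most $2|\beta|h$ otherwise. Choose $h$ small, and then $\tau$ small.

*The full class with $p\ge4$.* Put

$$s=\lfloor p/4\rfloor,\qquad G=\min(s,N),\qquad K=\lfloor N/G\rfloor,\qquad J=sG.$$

Label $GK$ of the units by $(\ell,k)$, with $1\le\ell\le G$ and $1\le k\le K$. Their first $s$ coordinates are active. Coordinate $a$ of unit $(\ell,k)$ is entry $k$ of row $(a,\ell)$. Part (a) follows because $d\le p^2\le49s^2$.

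We shall take $\mu=0$. Each remaining unit has $\theta_i^0=0$ and $A_i=\kappa I$, so its estimate has norm at most $\sqrt{\kappa p}$ and can be made negligible. If $p>4s$, let $\Gamma$ and $\theta^0$ vanish on the last $p-4s$ coordinates of each unit, and let $\Lambda$ be the identity there. We may thus work in $\mathbb R^s\times\mathbb R^{2s}\times\mathbb R^s$.

Let $P_\ell$ be the $2s\times s$ matrix with entries $(P_\ell)_{b+\ell,b}=h^{-2\ell b}$ and zeros elsewhere. Let $H_\ell=\operatorname{diag}(h^{\ell^2-2\ell a})_{a\le s}$. For unit $i=(\ell,k)$, define

$$\Gamma_iu=(u,\ \nu P_\ell u,\ \nu kH_\ell u),\qquad\theta_i^0=(0,\ 0,\ \nu\tau H_\ell\mathbf 1).$$

Choose $\tau>0$ smaller than half the absolute value of every non-zero entry occurring in $\mathcal Y$.

Fix $y\in\mathcal Y$. If row $(a,\ell)$ has the entry $\beta\ne0$ in position $k^*$, put $t_{a,\ell}=k^*+\tau/\beta$. Put $t_{a,\ell}=0$ if the row is zero or if $\ell\notin\{1,\dots,G\}$. Define an $s\times2s$ matrix $T$ by

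$$T_{a,b}=t_{a,b-a}\,h^{(b-a)^2}.$$

Since $(b+\ell-a)^2-2\ell b=(b-a)^2+\ell^2-2\ell a$, we have

$$(H_\ell^{-1}TP_\ell)_{a,b}=t_{a,b+\ell-a}\,h^{(b-a)^2}.$$

Therefore $H_\ell^{-1}TP_\ell\to\operatorname{diag}(t_{a,\ell})_{a\le s}$ as $h\to0$. In particular, $H_\ell^{-1}TP_\ell-kI$ is invertible for small $h$.

Let $\Lambda$ be the orthogonal projection onto

$$\mathcal S=\{(u_1,u_2,u_3):u_3=Tu_2\}.$$

The invertibility just proved says that $\mathcal S$ and the range of $\Gamma_i$ are complementary subspaces. Hence $A_i+\Lambda$ is invertible, and

$$\hat\theta_i^{\Lambda,0}=\Lambda(A_i+\Lambda)^{-1}Y_i=Y_i-A_i(A_i+\Lambda)^{-1}Y_i.$$

This vector lies both in $\mathcal S$ and in $\theta_i^0+\operatorname{range}\Gamma_i$. It therefore equals $\theta_i^0+\Gamma_i\hat u$, where

$$\hat u=\tau(H_\ell^{-1}TP_\ell-kI)^{-1}\mathbf 1.$$

As $h\to0$, $\hat u_a\to\tau/(t_{a,\ell}-k)$. This limit is $\beta$ at the non-zero entry of the row and has absolute value at most $2\tau$ at every other entry.

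Choose $\tau$ small and then $h$ small, uniformly over the finite set $\mathcal Y$. The vector $\hat u$ does not depend on $\nu$. We can therefore take $\nu$ small enough that the non-active part of $\Gamma$ has norm at most $\delta$. Finally, choose $\kappa$ small. $\square$

### Proof of Theorem 4.1

Use the array of Lemma A.3, and put

$$\phi=\tfrac14\min(1,J/N),\qquad\alpha^2=s\phi^{-2/q},\qquad v=\phi^{1-2/q}.$$

By part (a), $\phi\ge c\min(1,d/N)$.

Define a random array $g$, independently over the units with active coordinates. Its block $g_i\in\mathbb R^s$ is zero with probability $1-\phi$. Otherwise, it is uniform on $\{\pm\alpha e_1,\dots,\pm\alpha e_s\}$. Thus $\operatorname{Cov}(g)=vI$.

Let $\tilde g$ retain only the first non-zero entry of each row of $g$. Let $\mathcal X$ consist of all sums of two possible values of $g$. Let $\mathcal Y$ consist of all possible values of $\tilde g$ and, for $g\ne0$, of

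$$y^\pm=\pm\sqrt n\,\tilde g/\|\tilde g\|.$$

Apply Lemma A.3(b) with a small $\delta$. Set $\varepsilon=\Gamma g+\sqrt\kappa\,w$, where $w$ is an independent vector of random signs. The units are independent, and $\operatorname{Cov}(\varepsilon)=A$. Below, the terms $O(\delta)$ refer to fixed $N,p,q$ and are uniform over the finite sample space.

*The moment condition.* We have $\|A_i\|\le3v$ and $\|z_i\|\le\|g_i\|/\sqrt v+\sqrt p$, with $g_i=0$ for the remaining units. Hence

$$\eta_i\le6\|g_i\|^2/p+6,\qquad\|\eta_i\|_{L^{q/2}}\le6s/p+6\le9.$$

Dividing the observations by 3 gives D2 and divides $\Delta$, $l_N$ and $R$ by 9. It therefore suffices to prove the two assertions for the present model, with $l_N\le9$ in (i).

*The number of non-zero entries.* Let $Z$ and $\tilde Z$ count the non-zero entries of $g$ and $\tilde g$. The variable $Z$ is binomial, with

$$\bar Z:=\mathbb EZ=JK\phi/s\ge N\phi/2\ge1/8.$$

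The entries within a row are independent, and $K\phi/s\le1/4$. Consequently,

$$\mathbb E(Z-\tilde Z)\le J\binom K2\Big(\frac\phi s\Big)^2\le\frac{\bar Z}8,\qquad\mathbb E\tilde Z^2\le\bar Z+\bar Z^2\le9\bar Z^2.\tag{A.5}$$

Hölder's inequality gives

$$\mathbb E\sqrt{\tilde Z}\ge\frac{(\mathbb E\tilde Z)^{3/2}}{(\mathbb E\tilde Z^2)^{1/2}}\ge c\sqrt{N\phi}.$$

(i) Take $\theta=\theta^0$. For every fixed $(\Lambda,\mu)$, identity (3.1) can be written as

$$n\Delta=\|\varepsilon\|^2-\operatorname{tr}A-2\big\{\varepsilon'(\hat\theta^{\Lambda,\mu}-\theta)-\mathbb E[\varepsilon'(\hat\theta^{\Lambda,\mu}-\theta)]\big\}.$$

At the hyperparameters assigned to a fixed $y\in\mathcal Y$, we have $\varepsilon'(\hat\theta^{\Lambda,\mu}-\theta)=g'y+O(\delta)$ at every outcome. Since $\mathbb Eg=0$,

$$n\Delta=\|\varepsilon\|^2-\operatorname{tr}A-2g'y+O(\delta),\qquad l_N=\|y\|^2/n+O(\delta).$$

These relations hold simultaneously for all $y\in\mathcal Y$, so we may substitute $y=y^\pm$ when $g\ne0$. Both choices have $l_N\le9$ for small $\delta$. Their values of $\Delta$ differ by $4\|\tilde g\|/\sqrt n+O(\delta)$. For small $\delta$, the expected supremum in (i) is therefore at least

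$$\frac{\mathbb E\|\tilde g\|}{\sqrt n}=\frac{\alpha\,\mathbb E\sqrt{\tilde Z}}{\sqrt n}\ge c\,\phi^{1/2-1/q}.$$

(ii) Put the prior $\theta=\theta^0+\Gamma g^*$ on the means, where $g^*$ is an independent copy of $g$. The active coordinates of $\theta$ are $g^*$, and $Y$ is a function of $(g+g^*,w)$. By exchangeability,

$$\mathbb E[g^*\mid g+g^*,w]=(g+g^*)/2.$$

Every estimator therefore has average risk at least

$$\frac{\mathbb E\|g^*-g\|^2}{4n}=\frac{\alpha^2\bar Z}{2n}.$$

On the other hand, the oracle may use the hyperparameters assigned to $\tilde g^*$. Since $\|\Gamma\|^2\le2$, (A.5) bounds its average risk by

$$\frac{2\alpha^2\,\mathbb E(Z-\tilde Z)}{n}+O(\delta)\le\frac{\alpha^2\bar Z}{4n}+O(\delta).$$

For small $\delta$, the difference between the two average risks is at least $\alpha^2\bar Z/(5n)\ge c\,\phi^{1-2/q}$. The supremum over $\theta$ is at least this average. $\square$
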